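# A Gauss quadrature efficiency bound for feasible GLS in panels with interactive effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the efficiency bound for a scalar slope in a panel with strong interactive effects and an unknown error covariance matrix. That matrix has boundedly many, well separated, nonzero entries per row and is estimable at the minimax rate. We assume that $T=o(N)$, that $\log N=o(T)$, and that the errors share their first $4k$ joint moments with serially independent normal errors. If $N/T^k\to0$, the local minimax risk is that of infeasible GLS. If $N/T^k\to\infty$, the GLS information, which is an integral against a spectral measure, is replaced by its $k$-point Gauss quadrature. Polynomial weights of degree $k-1$ attain this bound. In the least favourable laws each unit's errors are exactly i.i.d. normal, although the error vectors are not independent over time. The case $k=2$ shows that, under the other stated assumptions of Bai and Liao (2017), no estimator can relax their condition $N\log^3N=o(T^2)$ by more than the logarithm.

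**Keywords:** Interactive effects; Estimated weight matrix; Minimax lower bound; Moment matching; Conjugate gradients

## 1. Introduction

Consider the regression

$$y_{it}=x_{it}\beta+\lambda_i'f_t+u_{it},\qquad i\le N,\ t\le T,\tag{1.1}$$

or $Y=\beta X+\Lambda F'+U$ in $N\times T$ matrices. We observe $Y$ and $X$. The slope is scalar and the number $r$ of factors is known. Each column of $U$ has mean zero and an unknown covariance matrix $\Sigma$.

Bai and Liao (2017), henceforth BL, weight the principal components (PC) estimator by the inverse of a thresholded estimate $\widehat\Sigma$. They obtain

$$\sqrt{NT}(\widehat\beta-\beta)\to^d\mathcal N(0,\Gamma^{-1}),\tag{1.2}$$

which is the limit of infeasible GLS. Their theorem needs $N\log^3N=o(T^2)$ even when $\Sigma$ is diagonal, although $\Sigma$ is estimable as soon as $\log N=o(T)$. They also find that the minimax rate for $\widehat\Sigma$ is not enough for their proof. They therefore add a condition, their Assumption 3.6, on the term that is linear in $\widehat\Sigma-\Sigma$.

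We ask whether these restrictions belong to one proof or to the statistical problem, and what the best attainable variance is when GLS cannot be matched.

### 1.1. Overview of the results

Let $\widetilde X=M_\Lambda XM_F$, $n=\|\widetilde X\|_F^2$ and $S=M_\Lambda\Sigma M_\Lambda$. Define a probability measure $\mu_N$ on the positive eigenvalues of $S$ by

$$\int g\,d\mu_N=n^{-1}\langle \widetilde X,g(S)\widetilde X\rangle .$$

For a probability measure $\mu$ on a compact subset of $(0,\infty)$, put

$$\Gamma_\infty(\mu)=\int\frac{d\mu(v)}{v},\qquad 
\Gamma_k(\mu)=\max_{\deg w<k}\int\{2w(v)-vw(v)^2\}\,d\mu(v),\tag{1.3}$$

where $w$ ranges over polynomials. On the $\sqrt n$ scale, infeasible GLS has variance $1/\Gamma_\infty(\mu_N)$ and PC has variance $1/\Gamma_1(\mu_N)=\int v\,d\mu_N$. The intermediate value $\Gamma_k$ is the $k$-point Gauss quadrature of $\Gamma_\infty$.

Our main result is that every $\Gamma_k$ is an efficiency bound. Suppose that the first $4k$ moments of $U$ are Gaussian and that the other conditions of Section 3 hold, including bounded sparsity and $T=o(N)$. Then the local minimax risk over all estimators is

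$$\frac1{\Gamma_\infty(\mu)}\quad\text{if }N/T^k\to0,\qquad\qquad \frac1{\Gamma_k(\mu)}\quad\text{if }N/T^k\to\infty .$$

For $k\ge2$ the second value generally lies strictly between the variances of GLS and PC. At condition number $\kappa$, the worst-case share of the GLS information that remains is

$$\tanh^2\Big(k\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big).$$

With $k=2$ we also construct stationary panels that satisfy all the stated assumptions of BL except the growth condition. If $\liminf N/T^2>0$, no estimator satisfies (1.2) along all such sequences.

### 1.2. Technical contributions

Expand an estimated weight matrix in powers of $\widehat\Sigma-\Sigma$. The $j$th power contributes a polynomial of degree $2j+1$ in $U$ to the estimating equation. For $j<k$, its variance is determined by the matched moments and is negligible. For $j=k$, a termwise bound gives $\sqrt{N/T^k}$ standard errors.

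We show that no estimator can remove this last term. Each unit's normal density is multiplied by a factor that couples its score to a $k$th derivative of a narrow kernel in its sample variance. The factors share one symmetric latent coefficient. The perturbation therefore cancels from the law of each unit and from all joint moments of order at most $4k+1$.

After the unknown variances are averaged out, the derivative moves from the kernel to a smooth function that we can choose. What remains imitates a change of slope in the direction orthogonal to all polynomial weights of degree below $k$. The information in that direction is lost.

### 1.3. The literature

The PC estimator is studied by Ahn et al. (2001), Bai (2009) and Moon and Weidner (2015). BL is the closest work. Avarucci and Zaffaroni (2019) and Bai et al. (2021) give further sufficient conditions for GLS with large estimated weight matrices. For independent observations, Robinson (1987) shows that estimated weights can be fully efficient.

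Correlation between weights and errors is a known source of bias for particular estimators (Carroll and Cline, 1988; Altonji and Segal, 1996). Symmetry of the errors removes this bias (Kakwani, 1967). Our least favourable laws are symmetric, and our bound applies to all estimators.

Higher-order orthogonality (Mackey et al., 2018) leads to sufficient conditions of the form $N=o(T^k)$ in likelihood models (Bonhomme et al., 2026). Balakrishnan et al. (2023) and Jin et al. (2025) bound convergence rates from below when only the accuracy of nuisance estimates is known. Here the rate remains $\sqrt{NT}$ and we identify the constant. Our latent coefficient acts as a local misspecification, as in Armstrong and Kolesár (2021), although the assumed moment conditions hold exactly.

Several tools are borrowed. Moment matching is a standard device for lower bounds (e.g., Cai and Low, 2011). Cragg (1983) uses polynomial instruments under heteroskedasticity, and Qu and Lindsay (2003) build estimating equations by conjugate gradients. The link between conjugate gradients and quadrature is classical (Hestenes and Stiefel, 1952; Golub and Meurant, 2010), as is the sharp Chebyshev bound (Greenbaum, 1979). Our contribution is to show that stopping this iteration is statistically optimal, and to identify when.

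Section 2 defines the estimator and Section 3 lists the assumptions. Section 4 states the results, and Section 5 concludes. The proofs are in the Appendix.

We write $\langle A,B\rangle=\operatorname{tr}(AB')$. The operator norm, Frobenius norm and largest Euclidean row norm are $\|A\|$, $\|A\|_F$ and $\|A\|_{\rm row}$. The projection on the columns of $A$ is $P_A$, and $M_A=I-P_A$. The vectors $x_i,u_i\in\mathbb R^T$ are the $i$th rows of $X$ and $U$.

## 2. Estimation using polynomial weights

Let $\omega=\sqrt{\log N/T}$. Fix a threshold sequence $\tau\to0$ with $\tau/\omega\to\infty$.

**Algorithm.**

*Step 1.* Let $(\widetilde\beta,\widehat F)$ minimize $\|(Y-bX)M_{F}\|_F^2$ over $b\in\mathbb R$ and $F'F=TI_r$. Put $\widehat\Lambda=(Y-\widetilde\beta X)\widehat F/T$ and $\widehat U=(Y-\widetilde\beta X)M_{\widehat F}$.

*Step 2.* Obtain $\widehat\Sigma$ from $\widehat U\widehat U'/T$ by setting to zero all entries of absolute value at most $\tau$.

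*Step 3.* Put $\widehat S=M_{\widehat\Lambda}\widehat\Sigma M_{\widehat\Lambda}$ and $\widehat X=M_{\widehat\Lambda}XM_{\widehat F}$. For a polynomial $w$, define

$$\widehat\beta(w)=\frac{\langle w(\widehat S)\widehat X,Y\rangle}{\langle w(\widehat S)\widehat X,X\rangle}.$$

*Step 4.* Let $\widehat w_j$ maximize $2\langle w(\widehat S)\widehat X,\widehat X\rangle-\langle w(\widehat S)\widehat X,\widehat Sw(\widehat S)\widehat X\rangle$ over $\deg w<j$. Put $\widehat\beta_j=\widehat\beta(\widehat w_j)$.

The instrument $\widehat w_j(\widehat S)\widehat X$ is the $j$th conjugate gradient iterate, started at zero, for the GLS equation $\widehat SZ=\widehat X$. The first iterate returns the PC estimator.

## 3. Assumptions

Throughout, $N,T\to\infty$ with $T=o(N)$ and $\log N=o(T)$. The integers $r,m,k\ge1$ and the numbers $0<\underline v<\bar v$ are fixed. So is $C_0$, which is sufficiently large in terms of $r$ and $\bar v$.

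### 3.1. Regularity conditions

**Assumption 3.1.** The matrices $X,\Lambda,F$ are nonrandom.

(i) $\|X\|_{\rm row}^2\le C_0T$, and $\|X-L\|_F^2\ge NT/C_0$ for every $L$ of rank at most $2r$.

(ii) $\|\Lambda\|_{\rm row}\le C_0$, and the eigenvalues of $\Lambda'\Lambda/N$ and $F'F/T$ lie in $[1/C_0,C_0]$.

Part (i) implies $n\asymp NT$.

### 3.2. Sparsity and estimability of $\Sigma$

**Assumption 3.2.** The eigenvalues of $\Sigma$ lie in $[\underline v,\bar v]$. Each row has at most $m$ nonzero entries, in unknown positions. Each nonzero entry is at least $2\tau$ in absolute value.

**Assumption 3.3.** With probability at least $1-1/N$,

$$\max_{i,j}|u_i'u_j/T-\Sigma_{ij}|+\max_i\|P_Fu_i\|/\sqrt T\le C_0\omega .$$

These conditions allow diagonal, block diagonal and banded matrices with bounded block size or bandwidth. Lemma A.5 gives $\|\widehat\Sigma-\Sigma\|=O_P(\omega)$, the minimax rate for sparse covariance matrices (Cai and Zhou, 2012).

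### 3.3. Moment condition

**Assumption 3.4.** All joint moments of the entries of $U$ of total degree at most $4k$ equal those of a matrix with independent $\mathcal N(0,\Sigma)$ columns.

BL verify their Assumption 3.6 for normal errors by bounding the variances of cubic polynomials in $U$. When $k\ge2$, Assumption 3.4 leaves those variances unchanged.

## 4. The efficiency bound

We begin with a weighted convergence result for polynomial weights.

**Proposition 4.1.** *Let $w$ be a fixed polynomial. Suppose that either $\deg w<k$ or $N=o(T^k)$. Along any sequence of models satisfying Assumptions 3.1–3.4,*

$$\langle w(\widehat S)\widehat X,\ \Lambda F'+U\rangle=\langle w(S)\widetilde X,U\rangle+o_P(\sqrt{NT}).$$

**Theorem 4.1.** *Under Assumptions 3.1–3.4, let $\mu_N\to\mu$ weakly, where $\mu$ has at least $j$ support points. Let $w_j$ attain $\Gamma_j(\mu)$. If $j\le k$ or $N=o(T^k)$, then*

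$$\sqrt n(\widehat\beta_j-\beta)=\frac{\langle w_j(S)\widetilde X,U\rangle}{\sqrt n\,\Gamma_j(\mu)}+o_P(1).$$

*The leading term has mean zero, and its variance tends to $1/\Gamma_j(\mu)$.*

Now fix any sequence $X$ satisfying Assumption 3.1(i) and any probability measure $\mu$ on $[\underline v,\bar v]$. Let $\mathcal M_k(\mu,\delta)$ be the set of all $(\beta,\Lambda,F,\Sigma,\text{law of }U)$ that satisfy Assumptions 3.1–3.4 and have $\mu_N$ within Lévy distance $\delta$ of $\mu$. The local minimax risk is

$$\mathcal R_k(\mu)=\lim_{\delta\downarrow0}\ \lim_{\ell\to\infty}\ \liminf_{N\to\infty}\ \inf_{\widehat\beta}\ \sup_{\mathcal M_k(\mu,\delta)}E\min\{n(\widehat\beta-\beta)^2,\ell\},$$

where the infimum is over all estimators. Call a probability density *smooth* if it is $C^1$ on $\mathbb R$ and positive exactly on $(\underline v,\bar v)$.

**Theorem 4.2.**

*(i) If $N/T^k\to0$, then $\mathcal R_k(\mu)=1/\Gamma_\infty(\mu)$.*

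*(ii) If $N/T^k\to\infty$, then $\mathcal R_k(\mu)=1/\Gamma_k(\mu)$.*

*(iii) If $\liminf N/T^k>0$ and $\mu$ has a smooth density, then $\mathcal R_k(\mu)>1/\Gamma_\infty(\mu)$.*

*The conclusions are unchanged if the class is restricted to errors with the following property:*

*(P) $\Sigma$ is diagonal; $U$ and $-U$ have the same law; each $u_i$ is exactly $\mathcal N(0,\Sigma_{ii}I_T)$; and all joint moments of degree at most $4k+1$ are those of independent normal variables.*

**Remark 4.1.** If $\mu$ has more than $k$ support points, then

$$\Gamma_k(\mu)=\sum_{l=1}^k\frac{\alpha_l}{t_l}<\Gamma_\infty(\mu),$$

where $t_l$ and $\alpha_l$ are the Gauss nodes and weights of $\mu$. In regime (ii) the panel is thus as informative as one whose covariance matrix is known and has spectral measure $\sum_l\alpha_l\delta_{t_l}$. With $m_l=\int v^ld\mu$, for example,

$$\Gamma_2=\frac{m_3-2m_1m_2+m_1^3}{m_1m_3-m_2^2}.$$

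**Corollary 4.1.** *With $\kappa=\bar v/\underline v$, the worst-case efficiency relative to GLS in regime (ii) is*

$$\min_\mu\frac{\Gamma_k(\mu)}{\Gamma_\infty(\mu)}=\tanh^2\Big(k\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big).$$

**Table 1.** Worst-case efficiency of the best feasible estimator when $N/T^k\to\infty$.

| $\kappa$ | $k=1$ | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|---|
| 9 | 0.36 | 0.78 | 0.94 | 0.98 |
| 25 | 0.15 | 0.45 | 0.70 | 0.86 |
| 100 | 0.04 | 0.15 | 0.29 | 0.44 |

In Theorem 4.2 the error law may depend on the fixed design. The next result uses the framework of BL, with stationary errors that are independent of the regressors. Take $r=1$, $b>0$ and

$$x_{it}=1+b\eta_{it},\qquad \lambda_i=(-1)^i,\qquad f_t\sim\mathcal N(0,1).\tag{4.1}$$

Here the $\eta_{it}$ are symmetric random signs. They and the $f_t$ are mutually independent, and independent of $U$.

**Theorem 4.3.** *Let $k\ge2$, let $\liminf N/T^k>0$, and let $p$ be a smooth density. Put $\Gamma=(1+b^2)\Gamma_\infty(p)$. There are constants $V>1/\Gamma$ and $H<\infty$ such that, for every estimator $\widehat\beta$, some sequence of models with design (4.1) and $|\beta|\le H/\sqrt{NT}$ has the following properties.*

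*(a) It satisfies (P) and Assumptions 3.1–3.6 of BL, except their growth condition 3.5(i). Its GLS information is $\Gamma$.*

*(b) $\liminf E\min\{NT(\widehat\beta-\beta)^2,4H^2\}\ge V$. In particular, (1.2) fails.*

*If $N/T^k\to\infty$, then $V$ can be taken arbitrarily close to $\{\Gamma_k(p)+b^2\Gamma_\infty(p)\}^{-1}$.*

**Remark 4.2.** With $k=2$, the theorem shows that the growth condition of BL is sharp up to $\log^3N$. The drift in $\beta$ only rules out superefficiency. For an estimator that shifts by $c$ when $cX$ is added to $Y$, the slope can be held fixed.

**Remark 4.3.** Assumption 3.1 of BL requires serially uncorrelated errors and imposes mixing on the factors and regressors. Their informal discussion sometimes calls this serial independence. Theorem 4.3 concerns the assumption as stated. Our examples are triangular arrays in which each unit is serially independent but the columns of $U$ are not independent. We claim no loss of efficiency under independence of the columns.

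## 5. Conclusion

Under our assumptions, a covariance matrix can be estimable at the minimax rate while part of the gain from GLS remains out of reach. With $4k$ Gaussian moments, all of the gain is available when $N=o(T^k)$. When $N/T^k\to\infty$, exactly the gain from $k$ conjugate gradient steps is available.

For $N\asymp T^k$ we have shown a strict loss at smooth spectral densities, but have not determined its size. Rows with a growing number of nonzero entries are also not covered.

## Appendix A. Proofs

The constants $c,C>0$ do not depend on $N$ or $T$.

### A.1. The functionals $\Gamma_k$

**Lemma A.1.** *(i) The maximum in (1.3) is attained at some $w_k$. The polynomial $\rho_k=1-vw_k$ is $\mu$-orthogonal to all polynomials of degree below $k$. Moreover,*

$$\Gamma_k=\int w_k\,d\mu=\int vw_k^2\,d\mu,\qquad 
\Gamma_\infty-\Gamma_k=\min_{\deg\rho\le k,\ \rho(0)=1}\int\frac{\rho^2}{v}\,d\mu .\tag{A.1}$$

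*(ii) $\Gamma_k<\Gamma_\infty$ if and only if $\mu$ has more than $k$ support points. The formula of Remark 4.1 then holds.*

*(iii) $\Gamma_k$ is weakly continuous on the probability measures on $[\underline v,\bar v]$.*

**Proof.** Since $2w-vw^2=\{1-(1-vw)^2\}/v$, (1.3) is a least squares problem. Its normal equations give (i).

The minimum in (A.1) is zero exactly when $\mu$ has at most $k$ support points. Otherwise $\rho_k$ is the $k$th orthogonal polynomial of $\mu$. Hence $w_k(t_l)=1/t_l$, and the Gauss rule integrates $w_k$ exactly. This proves (ii).

If $\mu$ has at least $k$ support points, the matrix $(\int v^{i+j+1}d\mu)_{0\le i,j<k}$ is invertible, and continuity at $\mu$ follows. Otherwise $\Gamma_k(\mu)=\Gamma_\infty(\mu)$. Continuity then holds because $\Gamma_k$ is a supremum of continuous functionals and is bounded above by the continuous functional $\Gamma_\infty$. □

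**Proof of Corollary 4.1.** Let $\nu$ be the probability measure proportional to $d\mu/v$. By (A.1), $1-\Gamma_k/\Gamma_\infty=\min_\rho\int\rho^2d\nu$.

Let $\mathcal C$ be the Chebyshev polynomial of degree $k$ transported to $[\underline v,\bar v]$. Then $|\mathcal C|\le1$ on this interval, and

$$|\mathcal C(0)|=\cosh\Big(k\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big).$$

The choice $\rho=\mathcal C/\mathcal C(0)$ bounds the minimum by $\mathcal C(0)^{-2}$.

For equality, let $z_0,\dots,z_k$ be the alternation points of $\mathcal C$, with Lagrange polynomials $l_j$. The signs of $l_j(0)$ alternate, so $\sum_j|l_j(0)|=|\mathcal C(0)|$. Let $\nu$ give mass $|l_j(0)|/|\mathcal C(0)|$ to $z_j$. Every admissible $\rho$ then satisfies

$$1=\sum_jl_j(0)\rho(z_j)\le|\mathcal C(0)|\Big(\int\rho^2d\nu\Big)^{1/2}.\qquad\square$$

### A.2. The least favourable error law

Fix a smooth density $p$ and the following ingredients.

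- A function $G\in C_c^\infty(\underline v,\bar v)$ with $\int v^jG(v)dv=0$ for $0\le j<k$. Then $G$ is the $k$th derivative of some $G_k\in C_c^\infty(\underline v,\bar v)$.
- An odd $C^1$ function $\psi$ such that $\psi$ and $\psi'$ are bounded.
- A $C^\infty$ probability density $K$ supported in $[-1,1]$. Put $K_T(x)=\sqrt TK(\sqrt Tx)$.
- Unit vectors $e_i\in\mathbb R^T$, and numbers $a_i$ with $\sum_ia_i^2=1$ and $\max_i|a_i|\le C/\sqrt N$.

For $u\in\mathbb R^T$, write $s=\|u\|^2/T$ and $\zeta_i=e_i'u/\sqrt s$. Let $\phi_v$ be the $\mathcal N(0,vI_T)$ density, and let $f_T(s\mid v)$ be the density of $s$ under $\phi_v$. For $v\in(\underline v,\bar v)$, define

$$g(v,s)=\frac{G_k(v)}{p(v)}\cdot\frac{K_T^{(k)}(s-v)}{\sqrt s\,f_T(s\mid v)} .$$

By Stirling's formula, $f_T(s\mid v)\ge c\sqrt T$ when $|s-v|\le T^{-1/2}$ and $T$ is large. Therefore $\sup|g|\le CT^{k/2}$.

Let $\Pi_A$ be the law with density $A^{-1}\cos^2(\pi x/2A)$ on $[-A,A]$. Suppose that

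$$A\max_i|a_i|\,\sup|g|\,\sup|\psi|\le1/2.\tag{A.2}$$

This holds whenever $A\le c\sqrt{N/T^k}$, where $c$ depends on the ingredients. It holds for every $A$ when $G=0$.

Given variances $v_1,\dots,v_N$, generate $U$ in two steps. First draw $B\sim\Pi_A$. Then, given $B$, draw the rows independently with densities

$$\phi_{v_i}(u)\{1+Ba_i\,g(v_i,s)\psi(\zeta_i)\}.\tag{A.3}$$

**Lemma A.2.** *For large $N$, each function in (A.3) is a probability density whose moments of degree at most $2k$ are those of $\phi_{v_i}$. The unconditional law of $U$ satisfies (P) and Assumptions 3.2–3.4, with $\Sigma=\operatorname{diag}(v_i)$.*

**Proof.** Positivity follows from (A.2). For a monomial $R$ on $\mathbb R^T$, put

$$c_i(R)=\int R(u)\,g(v_i,s)\psi(\zeta_i)\phi_{v_i}(u)\,du .$$

If $R$ has even degree, the integrand is odd and $c_i(R)=0$. In particular, (A.3) integrates to one.

If $R$ has degree $2j+1$ with $j<k$, write $R(u)=s^{j+1/2}R(u/\sqrt s)$. Under $\phi_{v_i}$, the variables $s$ and $u/\sqrt s$ are independent. Hence $c_i(R)$ is a multiple of $\int s^jK_T^{(k)}(s-v_i)ds$, which is zero. Thus $c_i(R)=0$ unless $\deg R\ge2k+1$.

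Given $B$, a monomial $\prod_iR_i(u_i)$ has expectation

$$\prod_i\Big\{\int R_i\phi_{v_i}+Ba_ic_i(R_i)\Big\}.$$

If its total degree is at most $4k+1$, then at most one $c_i(R_i)$ is nonzero. The product is then affine in $B$. Since $EB=0$, the unconditional moment is Gaussian.

Averaging (A.3) over $B$ shows that each row is exactly normal. The map $(U,B)\mapsto(-U,-B)$ preserves the joint law. This proves (P).

Finally, the density of any pair of rows is at most $9/4$ times the normal density. Bernstein's inequality for normal products, a chi-square tail bound and a union bound give Assumption 3.3. □

### A.3. An information bound

Let $v\sim p$ and $Z\sim\mathcal N(0,1)$ be independent. Define

$$I(\vartheta)=E\Big[\frac1v\Big\{Z-\vartheta\frac{G(v)}{p(v)}\psi(Z)\Big\}^2\Big].$$

**Lemma A.3.** *Fix $A,H>0$, $b\ge0$ and $\vartheta\in[0,1]$, and suppose that (A.2) holds for large $N$. Draw $h\sim\Pi_H$ and $v_1,\dots,v_N\sim p$ independently, and draw $U$ as in Section A.2. Observe $y_i=m_i(h)+u_i$, where the $m_i$ are known $C^1$ functions. Assume that, uniformly in $|h|\le H$,*

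$$\sum_i(e_i'\dot m_i-a_i)^2\to0,\qquad\sum_i\|\dot m_i\|^2\to1+b^2 .\tag{A.4}$$

*Then every sequence of estimators satisfies $\liminf E\min\{(\widehat h-h)^2,4H^2\}\ge1/\mathcal I$, where*

$$\mathcal I=I(\vartheta)+b^2\Gamma_\infty(p)+\pi^2/H^2+\pi^2\vartheta^2/A^2 .$$

**Proof.** Put $q=\int\phi_v\,p(v)dv$ and $p_T(s)=\int f_T(s\mid v)p(v)dv$. We have $\phi_v(u)/q(u)=f_T(s\mid v)/p_T(s)$ and $G_k*K_T^{(k)}=G*K_T$. Integrate out the variances. Given $B$, the rows $u_i$ are then independent with densities

$$q(u)\{1+Ba_i\Psi_i(u)\},\qquad\Psi_i(u)=\frac{(G*K_T)(s)}{\sqrt s\,p_T(s)}\,\psi(\zeta_i).$$

With $\chi\sim\chi^2_T/T$, we have $p_T(s)=E\{p(s/\chi)/\chi\}$. So $p_T\to p$ uniformly on compact sets, and $p_T'$ is uniformly bounded. For large $T$, the support of $G*K_T$ lies in a fixed compact set on which $p>0$. Also $\|\nabla s\|=2\sqrt{s/T}$ and $\|\nabla\zeta_i\|\le s^{-1/2}$. It follows that $\Psi_i$ and $\nabla\Psi_i$ are bounded uniformly in $i$ and $T$.

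Differentiate the log density of $y_i$ along $\mathcal D=\partial_h-\vartheta\partial_B$. The score is

$$\dot m_i'u_i\,E_0(v_i^{-1}\mid u_i)-\frac{\vartheta a_i\Psi_i+Ba_i\dot m_i'\nabla\Psi_i}{1+Ba_i\Psi_i},$$

where $E_0$ refers to the model with $B=0$. Since $1+Ba_i\Psi_i=1+O(N^{-1/2})$ uniformly, its second moment can be computed under $E_0$, up to a factor $1+o(1)$.

Under $E_0$ we have $s-v_i\to0$ in probability. Hence $E_0(v_i^{-1}\mid u_i)-v_i^{-1}\to0$ in $L^4$. With $Z_i=e_i'u_i/\sqrt{v_i}$, the score therefore equals

$$\frac{\dot m_i'u_i}{v_i}-\vartheta a_i\frac{G(v_i)}{p(v_i)\sqrt{v_i}}\psi(Z_i),$$

up to an $L^2$ error $o(1)(\|\dot m_i\|+|a_i|)$ that is uniform in $i,h,B$. Split $\dot m_i$ into its parts along and orthogonal to $e_i$. By (A.4), the total information along $\mathcal D$ tends uniformly to $I(\vartheta)+b^2\Gamma_\infty(p)$.

We finish with the van Trees argument (Gill and Levit, 1995). Clip $\widehat h$ to $[-H,H]$. The squared error of the clipped estimator is at most the truncated loss of the original one. Let $f$ be the joint density of $(Y,h,B)$. Integration by parts gives

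$$E\{(\widehat h-h)\,\mathcal D\log f\}=1 .$$

The Fisher information of $\Pi_A$ is $\pi^2/A^2$, so $E(\mathcal D\log f)^2\to\mathcal I$. The Cauchy–Schwarz inequality gives the result. □

**Choice of the ingredients.** Let $\rho_k$ be the polynomial of Lemma A.1 for the measure $p$. Take $G^{[l]}\in C_c^\infty(\underline v,\bar v)$ with $G^{[l]}/p\to\rho_k$ in $L^2(p)$. By orthogonality, $\int v^jG^{[l]}\to0$ for $j<k$.

Fix test functions dual to $1,v,\dots,v^{k-1}$. Subtracting vanishing multiples of them makes these moments exactly zero and preserves the limit. Also let $\psi(Z)$ approach $Z$ in $L^2$. Then $I(1)$ approaches

$$\int\frac{(1-\rho_k)^2}{v}\,p\,dv=\int vw_k^2\,p\,dv=\Gamma_k(p)<\Gamma_\infty(p)=I(0).$$

Taking $H$ large, we obtain three conclusions for every $\varepsilon>0$.

**(C1)** We can always arrange $\mathcal I<(1+b^2)\Gamma_\infty(p)+\varepsilon$. Take $G=0$ and $\vartheta=0$.

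**(C2)** If $N/T^k\to\infty$, we can arrange $\mathcal I<\Gamma_k(p)+b^2\Gamma_\infty(p)+\varepsilon$. Take $\vartheta=1$ and $A$ large.

**(C3)** If $\liminf N/T^k>0$, we can arrange $\mathcal I<(1+b^2)\Gamma_\infty(p)$. Fix $G$ and $\psi$ with $I(1)<I(0)$, and then fix an $A>0$ that satisfies (A.2). By convexity, $I(\vartheta)\le I(0)-\vartheta\{I(0)-I(1)\}$. For small $\vartheta>0$ this decrease exceeds $\pi^2\vartheta^2/A^2$.

### A.4. Preliminary analysis of the estimator

In Sections A.4 and A.5, Assumptions 3.1–3.4 hold along an arbitrary sequence. Normalize $F'F=TI_r$, which only changes constants. Write $P,M,\widehat P,\widehat M$ for $P_F,M_F,P_{\widehat F},M_{\widehat F}$, and put $d=\beta-\widetilde\beta$.

For nonrandom $A_1,A_2$, the first four moments of $U$ give

$$\begin{gathered}E\langle A_1,U\rangle^2\le\bar v\|A_1\|_F^2,\qquad E\|A_1'UA_2\|_F^2\le\bar v\|A_1\|_F^2\|A_2\|_F^2,\\ E\|U'U-(\operatorname{tr}\Sigma)I_T\|_F^2\le2\bar v^2NT^2 .\end{gathered}\tag{A.5}$$

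In particular, $\|U\|^2=O_P(N+T\sqrt N)=o_P(NT)$.

**Lemma A.4.** $|d|+\|\widehat P-P\|_F=O_P(N^{-1/2})$.

**Proof.** Put $D=(dX+\Lambda F')\widehat M$ and $\epsilon=\|D\|_F/\sqrt{NT}$. The matrix $D-dX$ has rank at most $2r$, so $|d|\le C\epsilon$. It follows that $\|F'\widehat M\|_F\le C\epsilon\sqrt T$ and $\|\widehat P-P\|_F\le C\epsilon$.

Step 1 gives $\|D+U\widehat M\|_F^2\le\|UM\|_F^2$. Since $\operatorname{tr}(\widehat P-P)=0$, this implies

$$\|D\|_F^2\le2|\langle D,U\rangle|+\langle U'U-(\operatorname{tr}\Sigma)I_T,\widehat P-P\rangle .$$

Moreover,

$$|\langle D,U\rangle|\le|d|\{|\langle X,U\rangle|+\sqrt r\|X'U\|_F\}+\|F'\widehat M\|_F\|\Lambda'U\|_F .$$

By (A.5), $\epsilon^2NT\le\epsilon\,O_P(T\sqrt N)$. □

Join $i$ and $j$ when $\Sigma_{ij}\ne0$. This graph has bounded degree. Let $\mathcal S_J$ set to zero all entries of an $N\times N$ matrix at graph distance greater than $J$, and let $\mathcal S=\mathcal S_1$. We use two elementary inequalities:

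$$\|\mathcal S(A_1A_2')\|_F\le C\|A_1\|_{\rm row}\|A_2\|_F,\qquad\|\mathcal S_J(A_1)A_2\|_F\le C_J\|A_1\|_F\|A_2\|_{\rm row}.\tag{A.6}$$

Define $\Delta=\mathcal S(UMU'/T)-\Sigma$ and $\xi=UF/T$. By Assumption 3.3, their entries are $O_P(\omega)$ uniformly. By Assumption 3.4, their Frobenius norms are $O_P(\sqrt{N/T})$.

**Lemma A.5.** *With probability tending to one, $\widehat\Sigma=\mathcal S(\widehat U\widehat U'/T)$. Furthermore,*

$$\|\widehat\Sigma-\Sigma\|=O_P(\omega),\qquad\|\widehat\Sigma-\Sigma-\Delta\|_F=o_P(1).$$

*With probability tending to one, $\widehat\Lambda$ has the same column space as a matrix $\check\Lambda$ satisfying*

$$\|\check\Lambda-\Lambda-\xi-dXF/T\|_F=o_P(1).$$

**Proof.** We have $\widehat U-UM=D+U(P-\widehat P)$. Its rows are $O_P(\sqrt{T/N})$ uniformly. Thus every entry of $\widehat U\widehat U'/T-\Sigma$ is $O_P(\omega)$ uniformly. By Assumption 3.2, thresholding recovers the support. Bounded degree then gives the operator norm bound.

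Next,

$$\widehat U\widehat U'-UMU'=DD'+DU'+UD'+U(P-\widehat P)U',$$

where $DU'=dXU'-dX(U\widehat P)'+\Lambda(U\widehat MF)'$. Apply $\mathcal S$ and take Frobenius norms.

- By (A.6), $DD'$ contributes $O_P(T/\sqrt N)$.
- By (A.5), $dXU'$ contributes $O_P(\sqrt T)$.
- By (A.6) and Lemma A.4, each of $dX(U\widehat P)'$, $\Lambda(U\widehat MF)'$ and $U(P-\widehat P)U'$ contributes $O_P(\sqrt{T/N})\|U\|$.

All of these are $o_P(T)$, which proves the Frobenius bound.

Finally, put $\Theta=\widehat PF(F'\widehat PF)^{-1}$ and

$$\check\Lambda=(Y-\widetilde\beta X)\Theta=\Lambda+(U+dX)\Theta .$$

Lemma A.4 gives $\|\Theta-F/T\|_F=O_P((NT)^{-1/2})$, while $\|U+dX\|=o_P(\sqrt{NT})$. □

### A.5. Proof of Proposition 4.1

Let $J=\deg w$ and $W=M_\Lambda w(S)M_\Lambda$, and let $\widehat W$ be the estimated version of $W$. The instrument is $\widehat WX\widehat M$. Lemma A.5 gives $\|\widehat W-W\|=o_P(1)$.

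*Step 1: the interactive effects.* We have $\widehat W\check\Lambda=0$ and $\|\check\Lambda-\Lambda-\xi\|_F=O_P(1)$. Therefore

$$\|X'\widehat W\Lambda\|_F\le\|X'W\xi\|_F+\|X\|\{\|\widehat W-W\|\,\|\xi\|_F+O_P(1)\}.$$

The right side is $O_P(\sqrt N)+o_P(N)+O_P(\sqrt{NT})=o_P(N)$. Since $\|\widehat MF\|_F=O_P(\sqrt{T/N})$, it follows that

$$\langle\widehat WX\widehat M,\Lambda F'\rangle=o_P(\sqrt{NT}).$$

*Step 2: reduction to polynomials in $U$.* Expand each factor $M_\Lambda=I-P_\Lambda$ in $W$. This gives

$$W=w(\Sigma)+N^{-1}L\Xi L',\qquad L=(\Lambda,\Sigma\Lambda,\dots,\Sigma^J\Lambda).$$

The matrix $\Xi$ has fixed dimension. Its blocks are polynomials in $(\Lambda'\Lambda/N)^{-1}$ and the matrices $\Lambda'\Sigma^j\Lambda/N$, so it is bounded. The same formula with $(\check\Lambda,\widehat\Sigma)$ gives $\widehat W=w(\widehat\Sigma)+N^{-1}\widehat L\widehat\Xi\widehat L'$, where $\widehat\Xi-\Xi=o_P(1)$.

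Now expand $w(\Sigma+\Delta)$ and $((\Sigma+\Delta)^j(\Lambda+\xi))_{j\le J}$. Let $w^\circ$ and $L^\circ$, respectively, collect the products with fewer than $k$ factors $\Delta$. Their entries are polynomials in $U$ of degrees at most $2k-2$ and $2k-1$.

If $J<k$, nothing is discarded. Otherwise, let $\delta_i$ be the largest $|\Delta_{jl}|$ with $j$ and $l$ within distance $J$ of $i$. With probability tending to one, row $i$ of each discarded part has norm at most $C\delta_i^k$, for all $i$. Since $\Delta_{jl}^{2k}$ has degree $4k$, Assumption 3.4 gives $E\delta_i^{2k}\le CT^{-k}$. The discarded parts thus have Frobenius norm $O_P(\sqrt{N/T^k})=o_P(1)$.

In either case, Lemma A.5 and (A.6) yield

$$\|w(\widehat\Sigma)-w^\circ\|_F=o_P(1),\qquad\|\widehat L-L^\circ-dL^X\|_F=o_P(1).\tag{A.7}$$

Here $L^X=(\Sigma^jXF/T)_{j\le J}$ is nonrandom and has norm $O(\sqrt N)$. For the second bound we also used $\|d(\widehat\Sigma^j-\Sigma^j)XF/T\|_F=O_P(T^{-1/2})$.

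*Step 3: three variance bounds.* Define

$$Q=MX'L/N,\qquad\bar Q=MX'(EL^\circ)/N,\qquad\widehat Q=\widehat MX'\widehat L/N .$$

Under the normal law, the entries of $\Delta$ and $\xi$ have $L^q$ norm $O(T^{-1/2})$ for every fixed $q$. By Assumption 3.4, $E\|L^\circ-L\|_F^2=O(N/T)$ under the actual law. Hence $\|\bar Q-Q\|_F=O(1)$ and $\|\bar Q\|_F=O(\sqrt T)$. We claim that

$$\langle\{w^\circ-w(\Sigma)\}XM,U\rangle,\qquad\bar Q'U'(L^\circ-L),\qquad X'(L^\circ-EL^\circ)\tag{A.8}$$

each have mean squared norm $O(N)$.

Their entries have degree at most $2k$. By Assumption 3.4, it suffices to prove the claim for normal $U$. The reflection $U\mapsto U(P-M)$ preserves the normal law, fixes $\Delta$ and $\xi$, and changes the sign of $UM$. So the first two quantities have mean zero. The third is centred by definition.

Each quantity is a sum over $i$ of terms with $L^2$ norm $O(T^{-1/2}\cdot\sqrt T)=O(1)$. The $i$th term involves only rows within distance $J$ of $i$. Under the normal law, terms at distance greater than $2J+1$ are independent. Bounded degree proves the claim.

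*Step 4: the sparse part of the weight.* By (A.6), $\|\{w(\widehat\Sigma)-w(\Sigma)\}X\|_F=O_P(\sqrt N)$. Replacing $\widehat M$ by $M$ in $\langle w(\widehat\Sigma)X\widehat M,U\rangle$ therefore costs at most

$$\|\widehat P-P\|_F\{\|X'w(\Sigma)U\|_F+O_P(\sqrt N)\|U\|\}=O_P(T+\|U\|)=o_P(\sqrt{NT}).$$

Replacing $w(\widehat\Sigma)$ by $w^\circ$ then costs $o_P(1)\|\mathcal S_J(UMX')\|_F=o_P(\sqrt{NT})$. With (A.8), we obtain

$$\langle w(\widehat\Sigma)X\widehat M,U\rangle=\langle w(\Sigma)XM,U\rangle+o_P(\sqrt{NT}).$$

*Step 5: the low-rank part.* This part contributes $\operatorname{tr}(\widehat\Xi\widehat Q'U'\widehat L)$. Write

$$\begin{aligned}\widehat Q'U'\widehat L-Q'U'L={}&(\widehat Q-\bar Q)'U'\widehat L+\bar Q'U'(\widehat L-L^\circ)\\&+\bar Q'U'(L^\circ-L)+(\bar Q-Q)'U'L .\end{aligned}$$

Lemma A.4, (A.7) and (A.8) give $\|\widehat Q-\bar Q\|_F=O_P(\sqrt{T/N})$. Also,

$$\|U'\widehat L\|_F\le\|U'L\|_F+\|U\|\,O_P(\sqrt{N/T})=o_P(N).$$

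So the first term is $o_P(\sqrt{NT})$. By (A.5) and (A.7), the norm of the second is at most

$$|d|\,\|\bar Q'U'L^X\|_F+o_P(1)\|U\bar Q\|_F=O_P(\sqrt T)+o_P(\sqrt{NT}).$$

The third and fourth terms are $O_P(\sqrt N)$, by (A.8) and (A.5) respectively.

Finally, $Q'U'L=O_P(\sqrt{NT})$ and $\widehat\Xi-\Xi=o_P(1)$. The low-rank part thus equals $\operatorname{tr}(\Xi Q'U'L)+o_P(\sqrt{NT})$. Adding Steps 1, 4 and 5 proves the proposition. □

### A.6. Proofs of Theorems 4.1 and 4.2

For every fixed polynomial $w$, Lemmas A.4 and A.5 and Assumption 3.4 give

$$\frac{\langle w(\widehat S)\widehat X,X\rangle}{n}=\int w\,d\mu_N+o_P(1),\qquad\frac{E\langle w(S)\widetilde X,U\rangle^2}{n}=\int vw^2\,d\mu_N .\tag{A.9}$$

**Proof of Theorem 4.1.** The limiting normal equations for $\widehat w_j$ are nonsingular. By (A.9), its coefficients converge in probability to those of $w_j$. The numerator and denominator of $\widehat\beta(w)-\beta$ are linear in the coefficients of $w$. Apply Proposition 4.1 to each monomial of degree below $j$, and use (A.9) and (A.1). □

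**Proof of Theorem 4.2: upper bounds.** Let $w$ attain $\Gamma_j(\mu)$. Take $j=k$ in case (ii), and any $j$ in case (i). Proposition 4.1 and (A.9) hold along every sequence of models, and hence uniformly. For small $\delta$, the limit superior of the maximal truncated risk of $\widehat\beta(w)$ is therefore at most

$$\sup_{\nu}\frac{\int vw^2d\nu}{(\int w\,d\nu)^2},$$

where $\nu$ ranges over the probability measures on $[\underline v,\bar v]$ within $\delta$ of $\mu$. As $\delta\downarrow0$, this tends to $1/\Gamma_j(\mu)$. In case (i), let $j\to\infty$ and use the Chebyshev bound of Section A.1.

**Proof of Theorem 4.2: lower bounds.** Take a smooth density $p$ within $\delta/2$ of $\mu$. In case (iii), take the density of $\mu$ itself. Fix any $(\Lambda_0,F_0)$ that satisfies Assumption 3.1(ii) with $C_0/2$ in place of $C_0$. Let $\widetilde X_0$, with rows $\widetilde x_i$, and $n_0$ be the corresponding values of $\widetilde X$ and $n$. Put

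$$F_1=X'\Lambda_0(\Lambda_0'\Lambda_0)^{-1},\qquad\Lambda_1=M_{\Lambda_0}XF_0(F_0'F_0)^{-1}.$$

Then $\|F_1\|_F=O(\sqrt T)$, $\|\Lambda_1\|_{\rm row}=O(1)$ and $\|\widetilde X_0\|_{\rm row}=O(\sqrt T)$. For $|h|\le H$, set

$$\beta=h/\sqrt{n_0},\qquad\Lambda=\Lambda_0-\beta\Lambda_1,\qquad F=F_0-\beta F_1 .$$

Along this path, Assumption 3.1 holds for large $N$ and $n/n_0\to1$ uniformly. The mean of $Y$ is

$$\Lambda_0F_0'+\beta\widetilde X_0+\beta^2\Lambda_1F_1' .$$

Take $a_i=\|\widetilde x_i\|/\sqrt{n_0}$ and $e_i=\widetilde x_i/\|\widetilde x_i\|$, with $e_i$ arbitrary if $\widetilde x_i=0$. Then (A.4) holds with $b=0$.

It remains to check that the prior of Lemma A.3 concentrates on $\mathcal M_k(\mu,\delta)$. By Lemma A.2, only the condition on $\mu_N$ needs proof. Condition on $h$. Since $\Lambda'\widetilde X=0$ and the $v_i$ are i.i.d., we have $E\|\Lambda'\Sigma^l\widetilde X\|_F^2=O(NT)$ for each $l$. Thus $\|P_\Lambda\Sigma^l\widetilde X\|_F=O_P(\sqrt T)$. Expanding the projections in $S^j$ gives, uniformly in $h$,

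$$\int v^jd\mu_N=n^{-1}\langle\widetilde X,\Sigma^j\widetilde X\rangle+o_P(1)=\int v^jp(v)\,dv+o_P(1).$$

The supports are compact, so $\mu_N\to p$ weakly in probability.

The loss is bounded, so the exceptional prior mass is negligible. For $\ell\ge4H^2$, Lemma A.3 therefore bounds the limiting minimax risk below by $1/\mathcal I$. Conclusions (C1), (C2) and (C3) give parts (i), (ii) and (iii), respectively. In the first two cases we let $p\to\mu$ and use Lemma A.1(iii). All the laws used satisfy (P). □

### A.7. Proof of Theorem 4.3

Use the law of Section A.2 with $a_i=N^{-1/2}$ and $e_i=T^{-1/2}(1,\dots,1)'$. It does not depend on $(X,F)$. Put $\beta=h/\sqrt{NT}$ and condition on $(X,F)$. Then $\dot m_i=x_i/\sqrt{NT}$. With $\bar\eta_i=T^{-1}\sum_t\eta_{it}$,

$$\sum_i(e_i'\dot m_i-a_i)^2=\frac{b^2}N\sum_i\bar\eta_i^2\to^P0,\qquad\sum_i\|\dot m_i\|^2\to^P1+b^2 .$$

So (A.4) holds uniformly on events of probability tending to one. By Lemma A.3, the limit inferior of the unconditional Bayes risk is at least $V=1/\mathcal I$. Conclusions (C3) and (C2) give the stated values of $V$.

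With prior probability tending to one,

$$\Big|\frac1N\sum_i\frac1{v_i}-\Gamma_\infty(p)\Big|+\Big|\frac1N\sum_i\frac{(-1)^i}{v_i}\Big|\le N^{-1/4}.\tag{A.10}$$

Since the loss is bounded, we can choose nonrandom $(h,v_1,\dots,v_N)$ that satisfy both (A.10) and (b). We now verify the assumptions of BL along this sequence.

*BL Assumptions 3.1 and 3.2.* The columns of $U$ are exchangeable, so the first $T-1$ and the last $T-1$ columns have the same law. They therefore extend to a strictly stationary Markov chain of order $T-1$. By (P), the $T$ observed columns have mean zero, are uncorrelated, and have normal entries. The process $(f_t,x_{1t},\dots,x_{Nt})$ is i.i.d. and independent of $U$. Finally, $\Lambda'\Lambda/N=1$.

*BL Assumption 3.3.* Their matrix at a candidate factor $F_*$ is

$$(NT)^{-1}\|M_{\Sigma^{-1/2}\Lambda}\Sigma^{-1/2}XM_{F_*}\|_F^2 .\tag{A.11}$$

The matrix inside the norm differs from $b\Sigma^{-1/2}\eta$ by rank at most three. So (A.11) is at least $b^2\bar v^{-1}(1-3\|\eta\|^2/NT)$, uniformly in $F_*$. Here $\|\eta\|^2=o_P(NT)$, because $E\|\eta'\eta\|_F^2\le N^2T+NT^2$.

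*BL Assumption 3.4.* At $F_*=F$, the two projections change (A.11) by $o_P(1)$. This follows from (A.10), from $T^{-1}\sum_tf_t\to^P0$, and from the bound on $\|\eta\|$. Hence (A.11) tends in probability to $(1+b^2)\Gamma_\infty(p)=\Gamma$.

The GLS score has the form $(NT)^{-1/2}\sum_iz_i'u_i$, where the $z_i$ are functions of $(X,F)$ with $\|z_i\|\le C\sqrt T$. Given $(B,X,F)$, the $u_i$ are independent with mean zero and covariance $v_iI_T$. Their densities are at most $\tfrac32\phi_{v_i}$. The conditional variance of the score is (A.11), and the fourth moments of its summands add up to $O(1/N)$. Lyapunov's theorem gives the limit $\mathcal N(0,\Gamma)$.

*BL Assumption 3.5(ii)–(iv).* These hold with the diagonal as the set of large entries.

*BL Assumption 3.6.* The off-diagonal sum is empty. The weights built from $E(x_{it}f_t)$ vanish. The only remaining statistic is

$$\frac1{\sqrt N}\sum_i\frac1{v_i^2}\Big\{\frac1{\sqrt T}\sum_t(u_{it}^2-v_i)\Big\}\Big\{\frac1{\sqrt T}\sum_tx_{it}u_{it}\Big\}.$$

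Given $X$, this is a cubic polynomial in $U$. Since $6\le4k+1$, its second moment is the same as for independent normal errors, which is $O(1)$. The statistic is therefore $o_P(\sqrt T)$, as BL require. □
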